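# Tight query bounds for the indefinite least squares problem with known negative rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting methods of Zhang and Li reduce an indefinite least squares (ILS) problem with $n$ unknowns, a positive block $A_1$ and $q\ge1$ negative rows $A_2$ to a sequence of systems with the matrix $A_1^TA_1$. We determine how far the total work on $A_1$ can be reduced when $A_2$ is known, arithmetic is exact, and $A_1$ is accessed through queries $v\mapsto(A_1v,A_1^TA_1v)$. Let the singular values of $A_1$ lie in $[1,\kappa]$, and let the splitting iteration have spectral radius at most $1-\delta$, where $\kappa\ge2$ and $0<\delta\le1/2$. We prove that, up to absolute constants, the worst-case number of queries needed for relative error $e^{-\ell}\le1/2$ in the energy norm is
$$\min\Big\{n,\ \kappa\Big[\ell+q\log\Big(1+\frac{\ell}{(q+\ell)\sqrt\delta}\Big)\Big]\Big\}.$$
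The lower bound holds for all randomized adaptive methods in this model, and the conjugate gradient method attains it. In particular, for $q\le\delta^{-1/4}$ and large $n$, each negative row costs on the order of $\kappa\log(1/\delta)$ queries, whereas known positive rows do not increase the worst-case order of the cost.

*Keywords:* indefinite least squares problem; splitting method; query complexity; lower bound; Wishart matrix; downdating.

## 1. Introduction

The indefinite least squares (ILS) problem of Chandrasekaran *et al.* (1998) is
$$\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax),\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\quad J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\tag{1.1}$$
where $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$. Put
$$M=A_1^TA_1,\qquad H=M-A_2^TA_2,\qquad \bar b=A^TJb.$$
We always assume that $H$ is positive definite. Then the minimizer is $x_\star=H^{-1}\bar b$, and the objective at $x$ exceeds its minimum by $\|x-x_\star\|_H^2$.

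Dense problems can be solved by the factorization methods of Chandrasekaran *et al.* (1998) and Bojanczyk *et al.* (2003). For large problems, Liu & Li (2011) studied preconditioned conjugate gradient (CG) methods and Song (2020) studied the USSOR method. Zhang & Li (2022) then introduced the splitting (SP) iteration
$$Mx_{k+1}=A_2^TA_2x_k+\bar b\tag{1.2}$$
and showed that its spectral radius $\rho=\rho(M^{-1}A_2^TA_2)$ is below one. Their SP-RK-RGS and SP-SCD methods solve each system (1.2) by a randomized inner iteration. Further splittings and preconditioners have followed (see, e.g., Salkuyeh, 2025; Li & Meng, 2026).

Lower bounds have been developed for unstructured systems. Nemirovsky & Yudin (1983) treated deterministic methods, and Braverman *et al.* (2020) treated randomized methods by means of Wishart matrices. Building on Chewi *et al.* (2024), Dereziński *et al.* (2026) proved that $\Omega(\sqrt{\operatorname{cond}(H)}\log(1/\varepsilon))$ products are needed to reach relative residual $\varepsilon$; see also Shamir (2026) and Chen *et al.* (2026). Dereziński *et al.* also showed that $k$ large outlying singular values cost an additive $\Omega(k)$ products.

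### 1.1 Motivation and contributions

Zhang & Li emphasize problems with few negative rows. There $A_2$ is cheap to handle, and the cost is the number of outer steps times the work on $A_1$ in each step. We ask how far this cost can be lowered if both iterations may be replaced by arbitrary procedures.

For $n,q\ge1$, $\kappa\ge2$ and $0<\delta\le1/2$, let $\mathcal C(n,q,\kappa,\delta)$ be the class of problems (1.1), with any $p$, such that
$$I\preceq M\preceq\kappa^2I,\qquad \rho\le1-\delta.$$
A *method* receives these parameters together with $A_2$, $b$ and $\bar b$. It learns about $A_1$ by choosing vectors $v$ and receiving
$$(A_1v,\ A_1^TA_1v).\tag{1.3}$$
The choices may be adaptive and randomized, and all other (measurable) computation is free and exact. For $0<\varepsilon\le1/2$, let $Q(n,q,\kappa,\delta,\varepsilon)$ be the least $N$ such that some method with at most $N$ queries returns, on every problem in the class, a vector $\hat x$ satisfying
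$$\|\hat x-x_\star\|_H\le\varepsilon\|x_\star\|_H\quad\text{with probability at least }2/3.$$
We prove that
$$Q\asymp\min\{n,\Phi\},\qquad \Phi=\kappa\big[\ell+q\log(1+\zeta_q)\big],\qquad \ell=\log\frac1\varepsilon,\qquad \zeta_q=\frac{\ell}{(q+\ell)\sqrt\delta}.\tag{1.4}$$

The upper bound follows from classical ideas about CG. The unstructured lower bounds correspond to two extreme cases: $A_2=0$ gives the order $\kappa\ell$, and $A_2=\sqrt{1-\delta}\,I_n$ gives $\kappa\ell/\sqrt\delta$ with $q=n$. The contribution of this paper is the lower bound for every $q$, including its logarithmic factor. We know of no earlier bound that determines the cost of a known low-rank downdate.

The main difficulty is that $x_\star=M^{-1}(A_2^TA_2x_\star+\bar b)$. An accurate solution therefore lies in a Krylov space of $M$ of dimension $O(\kappa\log(1/(\varepsilon\delta)))$, started in the known set $\bar b+\operatorname{range}(A_2^T)$. So the factor $q$ cannot come from the degree of a polynomial. We must show that the right starting vector is hard to find. To do so, we hide one Wishart matrix behind another and prove that each direction of the hidden matrix takes many queries to uncover.

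### 1.2 Outline

Section 2 proves the upper bound. Section 3 constructs the hard examples, and Section 4 proves the lower bound. Section 5 draws the consequences for splitting-based methods, and Section 6 concludes.

### 1.3 Notation

We write $\|x\|_H^2=x^THx$, $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $e_1$ for the first coordinate vector. If $U$ has orthonormal columns, $U_\perp$ is an orthonormal basis of their orthogonal complement, and $U_\perp^TXU_\perp$ is the *compression* of $X$ to that complement. The constants $c,C$ and those implicit in $O$, $\gtrsim$ and $\asymp$ are absolute. No attempt is made to optimize numerical constants.

## 2. CG method for the ILS problem

One step of CG for $Hx=\bar b$ uses one query. The spectrum of $H$ lies in $[\delta,\kappa^2]$, because $\delta M\preceq H\preceq M$. At most $q$ eigenvalues are below $1$, because $M-H$ has rank at most $q$. The following estimate is of the type developed by Axelsson & Lindskog (1986) for small isolated eigenvalues.

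**Theorem 2.1.** *On $\mathcal C(n,q,\kappa,\delta)$, CG started at zero reaches relative error $\varepsilon$ in the $H$-norm within $O(\min\{n,\Phi\})$ steps.*

*Proof.* CG terminates within $n$ steps. If $q>\ell/\sqrt\delta$, then $\zeta_q<1$ and $q\log(1+\zeta_q)\ge\ell/(4\sqrt\delta)$, so the usual estimate $O(\kappa\ell/\sqrt\delta)$ suffices. Assume $q\le\ell/\sqrt\delta$. We construct a polynomial of degree $O(\Phi)$ that equals $1$ at zero and has modulus at most $\varepsilon$ on the spectrum of $H$.

Let $\mathsf C$ be the Chebyshev polynomial of degree $\lceil\kappa\rceil$, and put
$$\varphi(\lambda)=\frac34\left[1-\mathsf C\Big(\frac{\kappa^2+1-2\lambda}{\kappa^2-1}\Big)\Big/\mathsf C\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\right].$$
The denominator is at least $e^2/2>3$, so $\varphi$ maps $[1,\kappa^2]$ into $[1/2,1]$. On $[0,1]$ it is increasing and concave, with $\varphi(0)=0$. Hence the eigenvalues $\xi_i$ of $\varphi(H)$ lie in $[\delta/2,1]$, and at most $q$ of them are below $1/2$.

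If $q\le\ell$, set $\tau=\delta/4$ and $P_1=1$. Otherwise set $\tau=\delta q^2/\ell^2\in(\delta,1]$, and let $P_1$ be the Chebyshev polynomial of degree $2q$ for $[\delta/2,\tau]$, normalized by $P_1(0)=1$. In the latter case $|P_1|\le\varepsilon$ on $[\delta/2,\tau]$ and $|P_1|\le(8/\tau)^{2q}$ on $[\tau,1]$. Define
$$P(\xi)=P_1(\xi)\,(1-\xi)^j\prod_{\tau<\xi_i<1/2}\Big(1-\frac{\xi}{\xi_i}\Big),\qquad j=\Big\lceil\log_2\frac{(8/\tau)^{3q}}{\varepsilon}\Big\rceil.$$
The product has modulus at most $1$ on $[0,\tau]$ and at most $\tau^{-q}$ on $[0,1]$. Thus $|P(\xi_i)|\le\varepsilon$ for every $i$.

In both cases $\zeta_q\ge1/2$ and $\tau^{-1/2}\le4\zeta_q$. Therefore $P\circ\varphi$ has degree $O(\kappa[\ell+q\log(8/\tau)])=O(\Phi)$. ∎

## 3. Gaussian examples for the ILS problem

We first recall the facts about random matrices on which the construction rests.

### 3.1 Gaussian and Wishart matrices

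Let $\Gamma\in\mathbb R^{(d+r)\times d}$, with $d,r\ge1$, have independent standard normal entries. Each of the events
$$\sigma_{\max}(\Gamma)>\sqrt{d+r}+\sqrt d+t,\qquad \sigma_{\min}(\Gamma)<\sqrt{d+r}-\sqrt d-t$$
has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Moreover,
$$\Pr\Big(\sigma_{\min}(\Gamma)\le\frac{\tau(r+1)}{e\sqrt{d+r}}\Big)\le\tau^{r+1}.$$
For $d\ge2$ this follows from Halko *et al.* (2011, Proposition A.3), and for $d=1$ from the Chernoff bound for $\chi^2_{r+1}$. Taking $t=4$ and $\tau=1/36$, with probability at least $0.998$ we have
$$\max\Big\{\sqrt{d+r}-\sqrt d-4,\ \frac{r}{100\sqrt{d+r}}\Big\}\le\sigma_{\min}(\Gamma)\le\sigma_{\max}(\Gamma)\le\sqrt{d+r}+\sqrt d+4.\tag{3.1}$$

The law of $\Gamma^T\Gamma$ is the Wishart law $W_d(k)$ with $k=d+r$. Its density is proportional to $\det(X)^{(k-d-1)/2}e^{-\operatorname{tr}X/2}$ on $X\succ0$. If $S\sim W_d(k)$ and $\Sigma\succ0$, then $\Sigma^{1/2}S^{-1}\Sigma^{1/2}$ has density proportional to
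$$\det(X)^{-(k+d+1)/2}\exp\big(-\tfrac12\operatorname{tr}(\Sigma X^{-1})\big)\tag{3.2}$$
(see Muirhead, 1982, Chapter 3).

### 3.2 Construction of the examples

Fix $\kappa\ge2$, $0<\delta\le1/2$ and positive integers $q,s,L$ with $s\le q$. The integer $s$ will control the accuracy, and $\kappa L$ will be the order of the cost of one hidden direction. Set
$$\nu=10^9qL,\qquad n=\lfloor10^3\kappa qL\rfloor,\qquad p=n+\nu-q,\qquad \eta=\frac{10^5\delta q}{s^2}.\tag{3.3}$$
Let $A_1\in\mathbb R^{p\times n}$ be standard Gaussian, and let $Z\sim W_q(q+s)$ be independent of it. Define
$$F=\sqrt\nu\begin{bmatrix}I_q\\0\end{bmatrix}\in\mathbb R^{n\times q},\qquad G=F^TM^{-1}F,\qquad K=G+\eta Z,$$
and complete the problem by
$$A_2=K^{-1/2}F^T,\qquad b_1=0,\qquad b_2=-K^{-1/2}e_1.\tag{3.4}$$
The input $(A_2,b,\bar b)$ is a function of $K$ alone. Thus a method sees $G+\eta Z$ and has to separate the two terms by querying $A_1$.

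The matrix $\nu G^{-1}$ is a Schur complement of $M$ and has law $W_q(\nu)$; this is also the case $t=0$ in the proof of Lemma 4.1. Let $\mathcal G_0$ be the event that $A_1$ satisfies (3.1) and
$$\tfrac12I\preceq G\preceq2I,\qquad \frac{s^2}{2\cdot10^4q}I\preceq Z\preceq50qI.\tag{3.5}$$
Three applications of (3.1) give $\Pr(\mathcal G_0)\ge0.994$.

**Lemma 3.1.**

(a) *On $\mathcal G_0$, the problem belongs to $\mathcal C(n,q,\kappa,\delta)$ after $A$ and $b$ are divided by a deterministic number.*

(b) *Put $y_\star=Z^{-1}e_1$. For any $\hat x$, the vector $\hat y=\eta K^{-1}(F^T\hat x+e_1)$ satisfies*
$$\frac{\|\hat y-y_\star\|_Z}{\|y_\star\|_Z}\le\frac{\|\hat x-x_\star\|_H}{\|x_\star\|_H}.$$

*Proof.* (a) We have $n/(p-n)\le2\cdot10^{-6}\kappa$. Consider the ratio of the upper bound to the lower bound in (3.1) for $A_1$. If $\kappa\ge400$, it is at most $300p/(p-n)\le\kappa$. If $\kappa<400$, then $\sqrt n+4\le0.04\sqrt p$, and the ratio is below $2$. So we divide by the lower bound.

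By (3.5), $\eta Z\succeq4\delta I\succeq2\delta G$. Hence $\rho=\rho(K^{-1}G)\le1/(1+2\delta)\le1-\delta$.

(b) Since $H=M-FK^{-1}F^T$ and $\bar b=FK^{-1}e_1$, substitution gives $x_\star=\eta^{-1}M^{-1}Fy_\star$. Consequently,
$$y_\star=\eta K^{-1}(F^Tx_\star+e_1),\qquad \|x_\star\|_H^2=\eta^{-1}\|y_\star\|_Z^2-e_1^TK^{-1}e_1\le\eta^{-1}\|y_\star\|_Z^2.$$
Next, $M\succeq FG^{-1}F^T$ and $KG^{-1}K-K=\eta Z+\eta^2ZG^{-1}Z\succeq\eta Z$. It follows that
$$H\succeq F(G^{-1}-K^{-1})F^T\succeq\eta FK^{-1}ZK^{-1}F^T.$$
This gives $\|\hat x-x_\star\|_H^2\ge\eta^{-1}\|\hat y-y_\star\|_Z^2$. ∎

The scaling in (a) affects neither relative errors nor query counts, so we omit it from now on.

## 4. Lower bound for the ILS problem

We run a method on the example (3.4). By fixing its random seed, we may assume that it is deterministic. We may also assume that it makes exactly $N$ queries $v_1,\dots,v_N$ and that these are orthonormal. For each fixed value of $K$, the method is then a *rule* that chooses each query from the earlier answers.

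Let $\mathcal T_t$ be the first $t$ queries and answers, and let $V_t=[v_1,\dots,v_t]$. Define
$$X_t=V_t(V_t^TMV_t)^{-1}V_t^TF,\qquad G_t=F^TX_t,\qquad R_t=F-MX_t,$$
$$\Psi_t=\nu^{-1}R_t^TR_t,\qquad \Delta_t=G-G_t=R_t^TM^{-1}R_t.$$
Here $X_t$ is the Galerkin approximation of $M^{-1}F$, with $X_0=0$. The matrices $G_t$ and $\Psi_t$ are determined by $\mathcal T_t$, while $\Delta_t$ is the unknown part of $G$. We have $\Psi_0=I$, $\Delta_0=G$ and $\Delta_{t+1}\preceq\Delta_t$. Finally, put
$$\mu=\frac{\nu+q+1}{2}\in\Big[\frac\nu2,\nu\Big],\qquad \gamma=\frac{1024\nu}{n}\le\frac{2\cdot10^9}{\kappa},\qquad \Lambda=10^8.$$

### 4.1 Analysis of the inner problem

We begin with a fixed rule applied to the Gaussian matrix $A_1$. The first step of the next proof is the conditional Wishart argument of Braverman *et al.* (2020).

**Lemma 4.1.** *For a fixed rule and $t\le n/4$, the matrices $\Delta_t$ and $\Psi_t$ are almost surely positive definite. Put $S_t=\Delta_t^{-1/2}\Psi_t\Delta_t^{-1/2}$.*

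(a) *Given $\mathcal T_t$, the matrix $G$ has density*
$$f_t(g)\propto\det(g-G_t)^{-\mu}\exp\Big(-\frac\nu2\operatorname{tr}\big[\Psi_t(g-G_t)^{-1}\big]\Big)\,\mathbf 1\{g\succ G_t\}.$$

(b) *There is a random variable $\pi_t>0$ with $\Pr(\pi_t<n/4\mid G)\le e^{-n/32}$ such that*
$$\frac{\det\Delta_t}{\det\Delta_{t+1}}\le1+\frac{\nu\,\lambda_{\max}(S_t)}{\pi_t}.$$

*Proof.* Let $W$ be an orthonormal basis of $\operatorname{range}(A_1V_t)$, and write $V_\perp=(V_t)_\perp$. The answers amount to $A_1V_t$ and $W^TA_1$. Each query reveals one column and then one row of the remaining Gaussian block, each in a direction determined by what is already known. By induction and rotational invariance, $\Gamma=W_\perp^TA_1V_\perp$ is a standard Gaussian $(p-t)\times(n-t)$ matrix given $\mathcal T_t$.

With $R=V_\perp^TR_t$ and $v=V_\perp^Tv_{t+1}$, block elimination gives
$$\Delta_t=R^T(\Gamma^T\Gamma)^{-1}R,\qquad \Delta_{t+1}=\Delta_t-\frac{R^Tvv^TR}{\|\Gamma v\|^2}.$$
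Suppose inductively that $\Delta_t\succ0$. Then $R$ has full rank, and we may choose $V_\perp$ so that $R^T=\sqrt\nu\,[\Psi_t^{1/2},0]$. Split $\Gamma=[\Gamma_1,\Gamma_2]$ and $v=(v',v'')$ accordingly.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(\Gamma_2)$, which has dimension $d=n-t-q\ge n/2$. Given $\mathcal T_t$, the matrix $S=\Gamma_1^T(I-\Pi)\Gamma_1$ has law $W_q(\nu)$ and is independent of $(\Gamma_2,\Pi\Gamma_1)$. Since $\Delta_t=\nu\Psi_t^{1/2}S^{-1}\Psi_t^{1/2}$, formula (3.2) proves (a). Also, $S$ and $\nu S_t$ have the same eigenvalues.

Set $\pi_t=\|\Pi\Gamma v\|^2$. We have $v^TR\Delta_t^{-1}R^Tv=v'^TSv'=\|\Gamma v\|^2-\pi_t$, so the determinant lemma yields
$$\frac{\det\Delta_{t+1}}{\det\Delta_t}=\frac{\pi_t}{\pi_t+v'^TSv'}.$$

Given $\mathcal T_t$, the variable $\pi_t$ is independent of $S$, and hence of $G$. Given also $\Gamma_2$, the vector $\Pi\Gamma v$ is a $d$-dimensional Gaussian vector with covariance $\|v'\|^2I$ and mean $\Gamma_2v''$. Its norm is stochastically increasing in the length of the mean, and $\|\Gamma_2v''\|^2\sim\|v''\|^2\chi^2_{p-t}$. If we replace $\chi^2_{p-t}$ by the stochastically smaller $\chi_d^2$, the squared norm has exactly the law $\chi_d^2$.

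Thus $\pi_t$ stochastically dominates $\chi_d^2$, and (b) follows from $\Pr(\chi_d^2\le d/2)\le e^{-d/16}$. In particular $\pi_t>0$ almost surely, which completes the induction. ∎

The actual method knows $K$, and hence knows $G$ to high accuracy. It might use this knowledge to steer its queries, so estimates for a fixed rule that are averaged over $G$ are not enough. The next lemma is proved conditionally on $G$. It combines the method of mixtures for likelihood ratios (Robbins, 1970) with a volume comparison.

**Lemma 4.2.** *Let $\gamma N\le\nu$. When the method is run on (3.4), there is an event $\mathcal G\subset\mathcal G_0$ of probability at least $0.99$ on which*
$$\Lambda^{-1}\Delta_t\preceq\Psi_t\preceq\Lambda\Delta_t\qquad(0\le t\le N),\tag{4.1}$$
$$\det\Delta_t\le(1+\gamma)\det\Delta_{t+1}\qquad(0\le t<N).\tag{4.2}$$

*Proof.* Note that $N\le n/1024$. First fix a rule and condition on $G=g$, where $\frac12I\preceq g\preceq2I$. Let $\mathbb B$ be the open unit ball of $\mathbb R^q$, and define
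$$\mathcal L_t^\pm=\frac1{\operatorname{vol}(g^{1/2}\mathbb B)}\int_{g^{1/2}\mathbb B}\frac{f_t(g\pm yy^T)}{f_t(g)}\,dy.$$

For almost every $g'$, the sequence $f_t(g')$ is a martingale under the unconditioned law. The law of $\mathcal T_t$ given $G=g$ has density $f_t(g)/f_0(g)$ with respect to that law. Hence
$$\mathbb E\Big[\frac{f_{t+1}(g')}{f_{t+1}(g)}\,\Big|\,\mathcal T_t,\ G=g\Big]=\frac{\mathbb E\big[f_{t+1}(g')\mathbf 1\{f_{t+1}(g)>0\}\mid\mathcal T_t\big]}{f_t(g)}\le\frac{f_t(g')}{f_t(g)}.$$
By Fubini's theorem, for almost every $g$ the sequences $\mathcal L_t^\pm$ are nonnegative supermartingales under the conditioned law.

Write $y=\Delta_t^{1/2}w$ and $h=\|w\|^2$. For $h<1$, the Sherman–Morrison formula gives
$$\frac{f_t(g\pm yy^T)}{f_t(g)}=(1\pm h)^{-\mu}\exp\Big(\pm\frac{\nu\,w^TS_tw}{2(1\pm h)}\Big).\tag{4.3}$$
At $t=0$ we have $S_0=g^{-1}$. With the plus sign, (4.3) is then at most $e^{\nu/2}$. With the minus sign and $a=h/(1-h)$, it is at most $((1+a)e^{-a/4})^\nu\le2^\nu$. Thus $\mathcal L_0^\pm\le e^\nu$.

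By the maximal inequality for nonnegative supermartingales and Lemma 4.1(b), the bounds
$$\mathcal L_t^\pm\le e^{2\nu}\quad(t\le N),\qquad \pi_t\ge n/4\quad(t<N)\tag{4.4}$$
hold except with conditional probability at most $2e^{-\nu}+ne^{-n/32}<0.001$.

Next, we derive (4.1) and (4.2) from (4.4) by induction. Suppose that (4.2) holds at all steps before $t$. Then $\det\Delta_t\ge e^{-\nu}\det g$. Since $\Delta_t\preceq g$, the image under $\Delta_t^{1/2}$ of any ball of radius $\tau$ in $\mathbb B$ lies in $g^{1/2}\mathbb B$. Its relative volume there is at least
$$\tau^qe^{-\nu/2}\ge(\tau^{1/4}e^{-1/2})^\nu.$$

Let $u$ be a unit eigenvector for $\lambda_{\max}(S_t)$, and take the ball with centre $u/2$ and radius $1/4$. On this ball $w^TS_tw\ge\lambda_{\max}(S_t)/16$. By (4.3),
$$e^{2\nu}\ge\mathcal L_t^+\ge\big(4^{-1/4}e^{-1/2}\,2^{-1}e^{\lambda_{\max}(S_t)/64}\big)^\nu.$$
Therefore $\lambda_{\max}(S_t)\le256$, and Lemma 4.1(b) gives (4.2) at step $t$ if $t<N$.

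Now suppose that $\lambda_{\min}(S_t)\le\tau:=10^{-8}$, with unit eigenvector $u$. On the ball with centre $(1-2\tau)u$ and radius $\tau$, we have $\tau\le1-h\le6\tau$ and $w^TS_tw\le\tau+256\tau^2\le2\tau$. Hence
$$\mathcal L_t^-\ge\big(\tau^{1/4}e^{-1/2}(6\tau)^{-1/2}e^{-1}\big)^\nu>9^\nu,$$
contrary to (4.4). This proves (4.1) at step $t$.

Finally, we let the rule depend on $K$. If $\psi$ is the density of $\eta Z$, the joint law of $(A_1,K)$ is
$$\Pr(dA_1)\,\psi(K-G)\,dK.\tag{4.5}$$
For fixed $K$, the weight depends on $A_1$ only through $G$. Integrating the conditional estimate shows that the probability that $\mathcal G_0$ holds while (4.1) or (4.2) fails is at most $0.001$. ∎

### 4.2 Analysis of the outer problem

We now identify the directions of $Z$ about which the method may have learned much. Put $\theta=8\Lambda^4(1+\gamma)\eta\nu$, and assume that
$$2\Lambda\theta\le e^{-L}.\tag{4.6}$$
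The following procedure serves only the analysis and does not influence the queries.

**Algorithm 1** (selection of directions).

1. Set $k=0$.
2. For $t=1,\dots,N$, repeat step 3 as long as the compression of $\Psi_t^{-1}$ to $\{u_1,\dots,u_k\}^\perp\subset\mathbb R^q$ has an eigenvalue larger than $1/\theta$.
3. Let $u_{k+1}$ be a corresponding unit eigenvector, viewed in $\mathbb R^q$. Set $t_{k+1}=t$ and increase $k$ by one.

Below, $k$ is the final count. For $j\le k$, *stage $j$* consists of the time $t=t_j$ and the matrix $U=[u_1,\dots,u_{j-1}]$. The *final stage* consists of $t=N$ and $U=[u_1,\dots,u_k]$. Whether stage $j$ occurs at time $t$ is determined by $(K,\mathcal T_t)$, and in that case so are $u_1,\dots,u_j$.

At a stage we condition on $\mathcal F=(K,\mathcal T_t,ZU)$. Write
$$Z=Z_U+U_\perp YU_\perp^T,\qquad Z_U=ZU(U^TZU)^{-1}U^TZ.$$
The matrix $Z_U$ is determined by $\mathcal F$, and $Y=(U_\perp^TZ^{-1}U_\perp)^{-1}$ is the remaining Schur complement.

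By (4.5), the density of $Z$ given $(K,\mathcal T_t)$ is proportional to its Wishart density times $f_t(K-\eta Z)$. Since $\det Z=\det(U^TZU)\det Y$, the density of $Y$ given $\mathcal F$ is proportional to
$$\det(Y)^{(s-1)/2}e^{-\operatorname{tr}Y/2+\phi(Y)},\qquad \phi(Y)=\log f_t\big(K-\eta Z_U-\eta U_\perp YU_\perp^T\big).\tag{4.7}$$
We call the stage *flat* if $\phi$ is finite and $\|\nabla\phi\|\le1/4$ on the set $\{0\preceq Y\preceq200qI\}$. Flatness is determined by $\mathcal F$.

**Lemma 4.3.** *Let $\gamma N\le\nu$ and let (4.6) hold. On $\mathcal G$, we have $k\le\gamma N/L$ and every stage is flat.*

*Proof.* Put $w_j=\Psi_{t_j}^{-1}u_j/(u_j^T\Psi_{t_j}^{-1}u_j)^{1/2}$. By the choice of $u_j$, this vector lies in $\operatorname{span}\{u_1,\dots,u_j\}$ and satisfies $u_j^Tw_j>\theta^{-1/2}$. By (4.1),
$$w_j^T\Delta_Nw_j\le w_j^T\Delta_{t_j}w_j\le\Lambda.$$
Let $U=[u_1,\dots,u_k]$. The change of basis from the $u_j$ to the $w_j$ is triangular, so Hadamard's inequality gives $\det(U^T\Delta_NU)\le(\Lambda\theta)^k$. Since $\Delta_N\preceq G$ and Schur complements are monotone,
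$$e^{-\gamma N}\le\frac{\det\Delta_N}{\det G}\le\frac{\det(U^T\Delta_NU)}{\det(U^TGU)}\le(2\Lambda\theta)^k\le e^{-kL}.$$
This proves the first claim.

For the second, (4.2) and $\Delta_t\preceq\Delta_{t-1}$ imply $\Delta_{t-1}\preceq(1+\gamma)\Delta_t$. Hence $\Psi_t^{-1}\preceq\Lambda^2(1+\gamma)\Psi_{t-1}^{-1}$. After Algorithm 1 has processed any time, including time zero, the current compression has norm at most $1/\theta$. So at every stage
$$\|U_\perp^T\Psi_t^{-1}U_\perp\|\le\frac{\Lambda^2(1+\gamma)}{\theta}=\frac1{8\Lambda^2\eta\nu}=:\beta.$$

Take $0\preceq Y'\preceq200qI$ and put $\Delta'=\Delta_t+\eta U_\perp(Y-Y')U_\perp^T$, where $Y\preceq50qI$ is the true Schur complement. Then
$$\|\Psi_t^{-1/2}(\Delta'-\Delta_t)\Psi_t^{-1/2}\|\le200q\eta\beta\le\frac1{2\Lambda}.$$
Together with (4.1), this gives $\Delta'\succeq\Psi_t/(2\Lambda)$. Thus $\phi(Y')$ is finite, and
$$\Delta'^{-1}\preceq2\Lambda\Psi_t^{-1},\qquad \Delta'^{-1}\Psi_t\Delta'^{-1}\preceq4\Lambda^2\Psi_t^{-1}.$$
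The gradient
$$\nabla\phi(Y')=\eta\,U_\perp^T\Big(\mu\Delta'^{-1}-\frac\nu2\Delta'^{-1}\Psi_t\Delta'^{-1}\Big)U_\perp$$
is a difference of two positive semidefinite matrices, each of norm at most $2\Lambda^2\nu\eta\beta=1/4$. ∎

At a flat stage the law of $Y$ is no longer Wishart, but it keeps the three properties that we need.

**Lemma 4.4.** *Let $Y$ have order $d\ge q/2$ and density proportional to (4.7), with $\phi$ satisfying the flatness condition. Let $\mathcal B=\{Y\preceq50qI\}$. For fixed unit vectors $r$ and $u$, put $z=1/(r^TY^{-1}r)$. Then*

(a) $\mathbb E[e^{z/8}\mathbf 1_{\mathcal B}]\le2^s$;

(b) $\Pr(\mathcal B,\ |1-az|\le\tau)\le3\cdot2^s\tau$ *for all $a\in\mathbb R$ and $0<\tau\le1/2$*;

(c) $\Pr(\mathcal B,\ u^TYu\le10^{-5}q)\le e^{-q/4}$.

*Proof.* Use an orthonormal basis with first vector $r$, and condition on all entries of $Y$ except the $(1,1)$ entry. Then $Y=Y_0+zrr^T$ with $Y_0\succeq0$ fixed. The conditional density $\varrho(z)$ is proportional to $z^{(s-1)/2}e^{-z/2+\phi(Y_0+zrr^T)}$. Whenever $Y$ satisfies $\mathcal B$ and $1/2\le\lambda\le1$, flatness gives
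$$\varrho(z)\le2^{(s-1)/2}e^{-(1-\lambda)z/4}\varrho(\lambda z).$$
Taking $\lambda=1/2$ and integrating in $z$ proves (a).

Integrating instead over $\lambda\in[1/2,1]$ gives $z\varrho(z)\le2^{(s+1)/2}\le2^s$. So the density of $\log z$ is at most $2^s$ on $\mathcal B$. The condition in (b) confines $\log z$ to an interval of length at most $3\tau$, which proves (b).

For (c), let $D=I+uu^T$. The map $Y\mapsto DYD$ has Jacobian $2^{d+1}$, increases the determinant, and sends $\mathcal B$ into $\{Y\preceq200qI\}$. On the event in (c), the nuclear norm of $DYD-Y$ is at most
$$3\|Yu\|\le3\sqrt{50q\,u^TYu}\le0.07q.$$
By flatness, the exponent in (4.7) changes by at most $\frac34\cdot0.07q$. The image of the event has probability at most one. Hence the event itself has probability at most $2^{-d-1}e^{0.06q}\le e^{-q/4}$. ∎

### 4.3 The main results

We can now bound the number of queries on the examples of Section 3.

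**Theorem 4.5.** *There are absolute constants $c,C>0$ such that the following statements hold for all $\kappa\ge2$, $0<\delta\le1/2$ and positive integers $q,s,L$.*

(a) *If $s\le\max\{1,10^{-9}q\}$, $\sqrt\delta\le c\,e^{-L}s/q$ and $n\ge C\kappa qL$, then*
$$Q(n,q,\kappa,\delta,e^{-7s})\ge c\kappa qL.$$

(b) *If $n\ge C\kappa L$, then $Q(n,1,\kappa,1/2,e^{-L})\ge c\kappa L$.*

*Proof.* We start with two general facts. First, $Q$ is nondecreasing in $n$, $q$, $\kappa$, $1/\delta$ and $1/\varepsilon$. For $q$, append zero rows to $A_2$. For $n$, append an identity block to $A_1$ and pad the other data with zeros. It therefore suffices to treat the dimension in (3.3).

Second, $Q\ge1$ always. Indeed, take $A_2=0$, $b=e_1$, and either $A_1^T=[I,0]$ or $A_1^T=[I,\sqrt3I]$. The inputs coincide, the solutions are $e_1$ and $e_1/4$, and no vector has relative error at most $1/2$ for both.

(a) By (3.3), $2\Lambda\theta=O(\delta Lq^2/s^2)$, so (4.6) holds if $c$ is small enough. Suppose that $N\le10^{-9}qL/\gamma$. By Lemma 4.3, on $\mathcal G$ we have $k\le k_0:=\lfloor10^{-9}q\rfloor$, and every stage is flat and satisfies $\mathcal B$.

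Let $y_j$ be the Galerkin solution of $Zy=e_1$ in $\operatorname{span}\{u_1,\dots,u_j\}$, with $y_0=0$. Put
$$r_j=e_1-Zy_j,\qquad E_j=\|y_j-y_\star\|_Z^2.$$
At stage $j$, the vectors $r_{j-1}$ and $u_j$ are determined by $\mathcal F$ and are orthogonal to $U$. Expressing them in the basis $U_\perp$, we have
$$E_{j-1}=r_{j-1}^TY^{-1}r_{j-1},\qquad E_j=E_{j-1}-\frac{(u_j^Tr_{j-1})^2}{\omega_j}\ge E_{j-1}\Big(1-\frac{z_j}{\omega_j}\Big).\tag{4.8}$$
Here $\omega_j=u_j^TYu_j$, and $z_j$ is the variable $z$ of Lemma 4.4 for $r=r_{j-1}/\|r_{j-1}\|$. If the residual vanishes, we use any unit vector.

We apply Lemma 4.4 conditionally on $\mathcal F$, whenever stage $j\le k_0$ occurs and is flat. If $k_0\ge1$, then $s\le10^{-9}q$. By parts (a) and (c) of that lemma, the probability that $\mathcal G$ holds and some $j\le k$ has $\omega_j\le10^{-5}q$ or $z_j\ge10^{-5}q/2$ is at most
$$k_0\big(e^{-q/4}+2^se^{-10^{-5}q/16}\big)\le2\cdot10^{-9}q\,e^{-10^{-7}q}<0.01.$$
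By Lemma 4.4(a) and Jensen's inequality,
$$\mathbb E\big[z_j\mathbf 1\{\mathcal G,\ j\le k\}\big]\le8\log(1+2^s)\le9s.$$
So, outside another event of probability $0.01$, we have $\sum_{j\le k}z_j\le900k_0s$.

On the rest of $\mathcal G$, each ratio $z_j/\omega_j$ is at most $1/2$ and their sum is at most $0.09s$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, inequality (4.8) gives
$$E_k\ge e^{-s}E_0=e^{-s}\|y_\star\|_Z^2.\tag{4.9}$$
If $k_0=0$, then (4.9) holds on all of $\mathcal G$.

Next, consider the final stage. The vector $\hat y$ of Lemma 3.1 is determined by $\mathcal F$. Since $r_k^Ty_\star=E_k=r_k^TZ^{-1}r_k$, the Cauchy–Schwarz inequality gives, when $r_k\ne0$,
$$\|\hat y-y_\star\|_Z\ge\frac{|r_k^T\hat y-E_k|}{\sqrt{E_k}}=\sqrt{E_k}\,|1-az|,\qquad a=\frac{r_k^T\hat y}{\|r_k\|^2},\quad z=\frac{\|r_k\|^2}{E_k}.$$
Here $a$ is determined by $\mathcal F$. By Lemma 4.4(b), we have $|1-az|>2^{-s}/300$ on $\mathcal G$, outside a third event of probability $0.01$.

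By Lemma 3.1, with probability at least $0.96$ the example belongs to the class and
$$\frac{\|\hat x-x_\star\|_H}{\|x_\star\|_H}>\frac{e^{-s/2}2^{-s}}{300}>e^{-7s}.$$
This holds for every seed, so the method cannot succeed with probability $2/3$ throughout the class. Hence $Q>10^{-9}qL/\gamma\gtrsim\kappa qL$.

(b) Use (3.4) with $q=s=1$ and $\delta=1/2$. Add one query so that $\hat x\in\operatorname{range}(V_N)$, where $N=Q+1$. On $\mathcal G_0$ we have $M/2\preceq H\preceq M$, and $x_\star$ is a multiple of $M^{-1}F$. If $\gamma N\le L$, then on $\mathcal G$
$$\frac{\|\hat x-x_\star\|_H^2}{\|x_\star\|_H^2}\ge\frac{\Delta_N}{2G}\ge\frac{e^{-L}}2>e^{-2L},$$
which is impossible for a successful method. Thus $2Q\ge N>L/\gamma\gtrsim\kappa L$. ∎

**Theorem 4.6.** *For all integers $n,q\ge1$, all $\kappa\ge2$ and all $\delta,\varepsilon\in(0,1/2]$, the complexity in the query model (1.3) satisfies*
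$$Q(n,q,\kappa,\delta,\varepsilon)\asymp\min\Big\{n,\ \kappa\Big[\ell+q\log\Big(1+\frac{\ell}{(q+\ell)\sqrt\delta}\Big)\Big]\Big\},\qquad \ell=\log\frac1\varepsilon.$$

*Proof.* The upper bound is Theorem 2.1.

For the lower bound, we first show that replacing $\varepsilon$ by $\varepsilon^{11}$ changes $Q$ by at most a constant factor. Given an approximation $x$, run the method with right-hand side $b-Ax$, and perform an exact line search along its output. One extra query suffices for the line search and for updating the right-hand sides. The error never increases, and it is multiplied by at most $\varepsilon$ with conditional probability at least $2/3$. By Markov's inequality for the waiting time, $55$ rounds contain $11$ successes with probability at least $2/3$. They cost $55(Q+1)\le110Q$ queries.

Now take $s=\max\{1,\lfloor10^{-9}\min\{q,\ell\}\rfloor\}$. Then $\varepsilon^{11}\le e^{-7s}$ and $s/q\gtrsim\ell/(q+\ell)$. By Theorem 4.5(a), there is an absolute constant $C_1\ge1$ such that, for positive integers $L$,
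$$\zeta_q\ge C_1e^L\quad\Longrightarrow\quad Q\gtrsim\min\{n,\kappa qL\}.\tag{4.10}$$
This is immediate when $n\ge C\kappa qL$. Otherwise, decrease $\kappa$, $q$ and $L$ in steps that change their product by a factor at most two, until that condition holds. The hypothesis of (4.10) is preserved, and $Q$ does not increase. If even $(\kappa,q,L)=(2,1,1)$ fails, then $n$ is bounded and $Q\ge1$ suffices.

The same argument with Theorem 4.5(b) and $L=\lceil\ell\rceil$ gives
$$Q\gtrsim\min\{n,\kappa\ell\}.\tag{4.11}$$

It remains to prove $Q\gtrsim\min\{n,\kappa q\log(1+\zeta_q)\}$. Put $C_2=(eC_1)^2$. If $\zeta_q\ge C_2$, apply (4.10) with
$$L=\lfloor\log(\zeta_q/C_1)\rfloor\ge\tfrac14\log(1+\zeta_q).$$

Suppose that $\zeta_q<C_2$, and note that $q\log(1+\zeta_q)\le\ell/\sqrt\delta$. If $\delta^{-1/2}\le8C_2$, then (4.11) suffices. Otherwise put $q'=\lfloor\ell/(2C_2\sqrt\delta)\rfloor$. Then $q'\ge\max\{1,\ell\}$ and $\zeta_{q'}\ge C_2$, so $q'<q$. Applying (4.10) with $q'$ and $L=1$ gives $Q\gtrsim\min\{n,\kappa\ell/\sqrt\delta\}$. ∎

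**Remark 4.7.** The dependence on $q$ is caused by the sign in $J$. If the rows of $A_2$ enter with a positive sign, then
$$I+A_2^TA_2\preceq M+A_2^TA_2\preceq\kappa^2(I+A_2^TA_2).$$
CG with the known preconditioner $I+A_2^TA_2$ then needs only $O(\kappa\ell)$ queries, whatever $A_2$ is.

## 5. Consequences for splitting-based methods

### 5.1 Computational complexities

The SP and SP-SCD methods form $A_1^TA_1$, which corresponds to $n$ queries. By Theorem 4.6, this count is optimal in the worst case, up to a constant, exactly when $\Phi\gtrsim n$.

Suppose from now on that $n\ge\Phi$. The iteration (1.2) takes $O(\ell/\delta)$ outer steps with exact inner solves. Theorem 4.6 applies to every modification that accesses $A_1$ through (1.3), including acceleration, warm starts, deflation and recycling of inner information. No such method can guarantee $o(\Phi)$ queries in total.

An inner RK-RGS step reads two columns of $A_1$ and so counts as two queries, provided its sampling probabilities are fixed in advance. The column norms used for sampling by Zhang & Li are not supplied free in our model.

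### 5.2 Problems with many negative rows

For $q\ge\ell/\sqrt\delta$, we have
$$Q\asymp\frac{\kappa}{\sqrt\delta}\log\frac1\varepsilon.$$
This is the number of Chebyshev-accelerated outer steps times the cost of an inner solve to constant accuracy. So the two counts must multiply, and this happens at a number of negative rows that does not depend on $\kappa$.

### 5.3 Problems with few negative rows and Minkowski spaces

For $q\le\delta^{-1/4}$, we have $0.4\,\delta^{-1/4}\le\zeta_q\le\delta^{-1/2}$, and hence
$$Q\asymp\kappa\log\frac1\varepsilon+q\,\kappa\log\frac1\delta.$$
The Sherman–Morrison–Woodbury formula uses one solve with $M$ for each negative row, and a CG solve to accuracy $\delta$ takes $O(\kappa\log(1/\delta))$ queries. In the worst case this order of cost per row cannot be avoided, even for a single right-hand side and $\varepsilon=1/2$.

In the Minkowski case $q=1$ considered by Zhang & Li, the complexity is $\Theta(\kappa\log(1/(\varepsilon\delta)))$. Thus the factor $1/\delta$ of the SP iteration can be reduced to an additive logarithm, and this logarithm cannot be removed.

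## 6. Concluding remarks

We have determined, up to absolute constants, the worst-case number of queries (1.3) needed to solve the ILS problem in the energy norm when the negative rows are known. CG on the normal equation attains this order, although it uses $A_2$ only through products.

The result counts queries in exact arithmetic and is not a lower bound on floating-point operations. It also does not cover products $A_1^Tu$ with arbitrary $u$, such as row sampling or sketching from the left, because the conditional law in Lemma 4.1 changes under such products. We leave open whether (1.4) continues to hold with that access.
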